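# The Price of Confounding in Causal Disentanglement

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Pan and Bareinboim gave sufficient conditions for disentangling latent causal variables under unobserved confounding. We prove lower bounds on how far such conditions can be improved. The diagram and intervention targets are known, the mixing is an arbitrary diffeomorphism, and the true model is smooth, positive and generic. For any diagram and any finite collection of domains and interventions, we compute in polynomial time a set of variables that cannot be disentangled from any other variable. Whenever this set is nonempty, it contains every such variable.

We then count the distributions needed to disentangle $d$ variables. Without confounding, $d+1$ are known to suffice. With single-node interventions in one domain, $2d-2$ suffice for every diagram, and $2d-2$ are necessary when the diagram has one sink and its bidirected part is 2-connected. With at most $b$ perfect targets per distribution, the worst case over diagrams is $(1+1/b)d-O(b)$.

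## 1 Introduction

Causal representation learning seeks the causal variables behind images, signals and other low-level data. When the mixing function is unrestricted, one distribution does not determine these variables [2], so one collects several, from different domains and interventions. Each requires a new experiment or population, which makes their number a basic measure of cost.

For Markovian systems, the observational distribution and one perfect intervention per variable suffice [3]. Li, Pan and Bareinboim [1] extended the problem to confounded variables, mechanisms shared across distributions, and partial disentanglement. Their algorithm, CRID, applies sufficient conditions, and they leave a complete characterization open. Their negative result for confounded models is a Gaussian construction on two variables [1, Lemma 5]. So when CRID reports nothing about a variable, the user cannot tell whether better theory or more data is needed.

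| Work | Diagrams | Perfect targets per distribution | Sufficient | Necessary |
|---|---|---|---|---|
| [3] | Markovian | $\le1$ | $d+1$ | no non-root target can be dropped |
| [1, Lemma 6, Prop. 5] | any | $\le1$ | $2d-1$ | two-variable example |
| **This work** | any | $\le1$ | $2d-2$ | $2d-2$, worst case |
| **This work** | any | $\le b$ | $\lceil(1+\frac1b)(d-1)\rceil$ | $(1+\frac1b)(d-2b+1)$, worst case |

Table 1: Distributions needed for full disentanglement, given the diagram and nonparametric mixing.

As an illustration, take microscope images of a signalling cascade
$$V_1\to V_2\to V_3\to V_4\to V_5,\qquad V_1\leftrightarrow V_3\leftrightarrow V_5\leftrightarrow V_2\leftrightarrow V_4\leftrightarrow V_1,$$
where each experiment perturbs one stage. Without the bidirected edges, six distributions recover every stage. With them, the minimum is eight. Moreover, if two stages each receive fewer than two perfect interventions, both can be mixed with all the other stages, however often the others are perturbed.

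Our contributions, all for generic smooth models, are:

1. **A graphical criterion for non-identifiability.** We define *bottlenecks* from the diagram and the targets. A variable in a bottleneck cannot be disentangled from anything (Prop. 1). If a bottleneck exists, every variable outside all bottlenecks can be disentangled from something (Prop. 2, Thm. 1).
2. **The number of distributions.** We determine the minimum exactly for single-node interventions on a large class of diagrams (Thm. 2), and within $2b+1$ in the worst case for interventions of size $b$ (Thm. 3).

Proofs are in Appendix B and related work is in Appendix C.

**Preliminaries.** Let $G$ be an acyclic diagram with directed and bidirected edges on $\mathbf V=[d]$, where $d\ge2$. We identify $j$ with $V_j$. A *sink* has no children. A set is *ancestral* if it contains the parents of its members. The *c-components* are the connected components of the bidirected part. The diagram $G_{\overline T}$ omits all edges with an arrowhead in $T$. Smooth means $C^\infty$.

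## 2 Modeling Disentanglement under Confounding

We use the setting of [1], with one notation for domains and interventions.

**Definition 2.1** (Design). A design has $K$ *environments*. Environment $k$ gives each variable $j$ a *label* $\ell_k(j)$, and equal labels denote the same mechanism. Some labels are *perfect*. We write $T_k$ for the set of variables with a perfect label in $k$. □

An intervention supplies the labels of its targets. Every other variable takes the label of its domain, and two domains share that label unless an S-node separates them at that variable. As in [1], soft interventions and domain changes preserve the diagram.

**Assumption 1** (Regular model). The confounders are independent, have the same law in all environments, and each acts on a bidirected clique. Label $\ell$ at $j$ has a conditional density $\kappa_j^\ell(v_j\mid v_{\mathrm{pa}(j)},u_j)$, where $u_j$ lists the confounders of $j$. It is positive and smooth in $v$. On compact sets, it and each of its $v$-derivatives are bounded uniformly in $u_j$. For a perfect label it depends on $v_j$ only.

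**Given distributions.** We observe the law of $\mathbf X=f_{\mathbf X}(\mathbf V)$ in each environment, where $f_{\mathbf X}$ is a common diffeomorphism onto its image.

A *factor* $\alpha$ of environment $k$ is a c-component $C_\alpha$ of $G_{\overline{T_k}}$ together with its labels. Its *scope* $S_\alpha$ consists of $C_\alpha$ and its parents in $G_{\overline{T_k}}$. Its *incidence vector* $a_\alpha\in\{0,1\}^K$ marks the environments in which it occurs. Put $Q_\alpha=\mathbb E_U\prod_{c\in C_\alpha}\kappa_c$. The c-component factorization [4] of the latent densities $p=(p^1,\dots,p^K)$ reads
$$\log p(v)=\sum_\alpha a_\alpha\log Q_\alpha(v_{S_\alpha}).\tag{1}$$

**Problem statement.** A *competitor* is a collection of structural causal models with the same diagram and design that explains the same data under some mixing $\hat f_{\mathbf X}$. We require its densities $\hat p^k$ to satisfy (1) with smooth positive factors. Thus $\phi=\hat f_{\mathbf X}^{-1}\circ f_{\mathbf X}$ is a diffeomorphism of $\mathbb R^d$ that carries each $p^k$ to $\hat p^k$.

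**Definition 2.2** (Identifiability, following [1, Def. 2.3]). $V_i$ is *ID w.r.t.* $V_j$ if $\partial_j\phi_i\equiv0$ for every competitor. It is *fully disentangled* if this holds for all $j\ne i$. It is *totally entangled* if, for some competitor, $\phi_i$ depends on all $d$ variables. □

Relabeling the learned coordinates cannot repair total entanglement.

**Assumption 2** (Generic model, informal). The values and gradients of the factors on rational grids avoid the zeros of certain nonzero polynomials, which depend only on the diagram and design.

The formal version is in Appendix A.2. A *generic* model is one that satisfies both assumptions.

**Lemma 1.** *For every regular model, $r$ and $\varepsilon>0$, there is a random perturbation of its mechanisms, of $C^r$-norm below $\varepsilon$, that is almost surely generic. It adds confounders only along existing bidirected edges.*

## 3 Graphical Criterion for Total Entanglement

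Equation (1) constrains a representation mainly by saying that certain functions omit certain variables. A factor that involves every variable gives no constraint of this kind.

**Definition 3.1** (Global factors). A factor is *global* if $S_\alpha=\mathbf V$. Let $F$ be the number of global factors, and let
$$H=\mathbb R^K/\operatorname{span}\{a_\alpha:\alpha\text{ global}\}.$$
A bar denotes the image in $H$. □

The component of a global factor contains every sink, so an environment has at most one global factor. Hence $\dim H=K-F$.

**Definition 3.2** (Bottleneck). For $J\subseteq\mathbf V$, let
$$A_J=\operatorname{span}\{\bar a_\alpha:S_\alpha\cap J\neq\emptyset\}.$$
The set $J$ is *deficient* if $\dim A_J<|J|$. A *bottleneck* is a minimal deficient set. We write $N$ for the union of all bottlenecks. □

**Proposition 1** (**Variables in a bottleneck**). *In a generic model, every variable in $N$ is totally entangled. The competitor can be chosen regular, with $\phi$ equal to the identity outside finitely many small balls.*

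**Corollary 1** (**Each global factor costs one distribution**). *Fully disentangling all variables of a generic model requires $K\ge d+F$.*

Indeed, if $K<d+F$ then $\mathbf V$ is deficient.

The difficulty in Prop. 1 is that global factors are not free functions. They are tied to each other and to the remaining factors by marginal independences, invariant marginals and Verma constraints. They must also come from actual confounders. Our proof moves mass in many small balls on a grid, so that the change in each global factor integrates to zero along every axis-parallel line. It then realizes these changes with new confounders on the existing edges.

**Remark 1** (Variability assumptions do not help). The proof uses genericity on one grid only, which is an open condition. The grid can therefore be moved into any dense open set $O$. The competitor's densities equal the true ones outside small balls in $O$, and are arbitrarily close to them in $C^\infty$ inside. So any open condition on finitely many derivatives that the true densities satisfy throughout $O$ holds there for the competitor too. Linear independence conditions, such as those in [1, Assumption 4], are of this type.

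**Example 1.** Take $V_1\to V_2$ and $V_1\leftrightarrow V_2$, with the observational distribution and one perfect intervention on each variable. The global factors have incidence vectors $(1,0,0)$ and $(0,1,0)$. Then $A_1=A_2=H$ has dimension one, so $\{V_1,V_2\}$ is a bottleneck. □

The converse applies the differentiation argument of [1, Prop. 3] to arbitrary linear combinations of log-densities.

**Proposition 2** (**Variables outside the bottlenecks**). *If $N\ne\emptyset$, then in a generic model every variable outside $N$ is ID w.r.t. every variable in $N$.*

**Example 2.** Take five independent variables and four environments. The labels of $V_1$ are $(0,0,0,1)$, those of $V_2,V_3$ are $(0,1,0,1)$, and those of $V_4,V_5$ are $(0,0,1,1)$. Any $L$ comparisons with a common baseline involve more than $L$ variables, so Props. 3 and 4 of [1] do not apply. Here $N=\{V_2,\dots,V_5\}$. These four variables are totally entangled, while $V_1$ is fully disentangled through $\log p^1-\log p^2-\log p^3+\log p^4$. □

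## 4 Algorithmic Detection of Total Entanglement

The set $N$ can be found without enumerating subsets.

**Algorithm 1.** *Input:* a diagram and a design.

1. List the factors, their scopes and the vectors $\bar a_\alpha$.
2. For $I\subseteq\mathbf V$, let $\operatorname{rk}(I)$ be the largest number of pairs $(j,\alpha)$ with $j\in I\cap S_\alpha$, distinct $j$, and linearly independent $\bar a_\alpha$. Compute $\operatorname{rk}(\mathbf V)$ and each $\operatorname{rk}(\mathbf V\setminus i)$ by matroid intersection.
3. Return $\{i:\operatorname{rk}(\mathbf V\setminus i)=\operatorname{rk}(\mathbf V)\}$.

**Theorem 1** (**Completeness when a bottleneck exists**). *Algorithm 1 returns $N$ in polynomial time. Suppose $N\ne\emptyset$, which holds in particular if $K<d+F$. Then, in a generic model, $V_i$ is ID w.r.t. at least one other variable if and only if $i\notin N$.*

## 5 The Number of Distributions

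Call a diagram *robustly confounded* if its bidirected part is connected and stays connected after deleting any one vertex. The cascade in Section 1 is an example. A *single-node design* has one domain and distinct environments, each of which is observational or intervenes on one variable, softly or perfectly. A variable is *light* if it receives at most one perfect intervention.

**Theorem 2** (**Single-node interventions**). *Consider a robustly confounded diagram with $s$ sinks, a single-node design and a generic model. Let $r$ be the number of sinks that receive a perfect intervention.*

*(a) If more than $r$ variables are light, then every light variable is totally entangled and every other variable is fully disentangled.*

*(b) Fully disentangling all variables requires $K\ge2(d-s)$. If $s=1$, the minimum over single-node designs is exactly $2d-2$.*

Part (a) determines the entire causal disentanglement map. Part (b) shows that, for $s=1$, the recipe of two perfect interventions per variable [1, Lemma 6] can be improved by two distributions and no more.

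Larger interventions reduce the cost. In the *complete diagram*, every pair $i<j$ has both $i\to j$ and $i\leftrightarrow j$. This is the diagram to use when only the causal order is known.

**Theorem 3** (**Interventions of bounded size**). *Let $b\ge1$.*

*(a) Every diagram has a one-domain design with all $|T_k|\le b$ and*
$$K=\lceil(1+1/b)(d-1)\rceil$$
*that fully disentangles all variables of every generic model.*

*(b) On the complete diagram, let a design with all $|T_k|\le b$ fully disentangle all variables of some generic model. It may use arbitrary domains and soft interventions. Then*
$$K\ge(1+1/b)(d-2b+1).$$

The bounds coincide at $b=1$ and always differ by less than $2b+1$. The competitors used for (b) have smooth positive densities, but their structural equations are only measurable, as [1] permits. All our other lower bounds use regular competitors.

## 6 Conclusions

Confounding creates factors that involve every variable, and each of them uses up one distribution. This nearly doubles the cost of single-node designs, even on sparse diagrams.

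Our criterion does not give the whole disentanglement map in general. It does not decide pairs of variables that both lie outside $N$. It is also silent when $N=\emptyset$, as in the design of [1, Lemma 5].

# Appendix

## A Background and Assumptions

### A.1 Cited results

**Rado's theorem** [5]. Subsets $X_1,\dots,X_n$ of a vector space have linearly independent representatives $x_j\in X_j$ if and only if $\dim\operatorname{span}\bigcup_{j\in J}X_j\ge|J|$ for all $J\subseteq[n]$.

**Matroid intersection** [6]. A largest common independent set of a partition matroid and a rational linear matroid can be found in polynomial time.

**Nash–Moser theorem** [7, Thm. III.1.1.3]. Let $P$ be a smooth tame map from an open subset of a tame Fréchet space to a tame Fréchet space. Suppose its derivative has a smooth tame family of right inverses. Then the image of any neighborhood of a point $x$ contains a neighborhood of $P(x)$.

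The space of smooth functions supported in a closed ball, graded by the $C^r$-norms, is tame [7, §II.1.3]. Nonlinear differential operators with smooth coefficients are smooth tame maps [7, §II.2.2].

### A.2 Formal statement of Assumption 2

Let $E_\alpha$ be the set of environments containing the global factor $\alpha$. Let $E_0$ be the set of environments with no global factor. Put $\nu=1$ if $E_0=\emptyset$, and $\nu=2$ otherwise.

The all-ones vector satisfies $\bar{\mathbf 1}=0$ exactly when $\nu=1$. It also satisfies $\bar{\mathbf 1}\in A_j$ for every $j$, because $\mathbf 1=\sum_{\alpha:\,j\in C_\alpha}a_\alpha$.

Fix one environment in each $E_\alpha$, call its density $p_\alpha$, and put $W_\alpha=p_\alpha/Q_\alpha$. If $\nu=2$, also fix a density $p_0$ from $E_0$. Both $W_\alpha$ and $p_0$ are products of non-global factors.

A *grid* is a set $Z=Z_1\times\dots\times Z_d$ with $|Z_j|=m:=Kd(d+1)+1$. The *jet* of a model on $Z$ lists the value and gradient of each $Q_\alpha$ at each point of $\prod_{j\in S_\alpha}Z_j$. We treat these numbers as free variables, with positive values, and impose four conditions.

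**(G0)** The densities of distinct perfect labels of $j$ have distinct logarithmic derivatives at every point of $Z_j$.

Put $c_j(z)=\overline{\partial_j\log p(z)}\in A_j$.

**(G1)** If $z\in Z$ and $I$ has no deficient subset, then $(c_j(z))_{j\in I}$ is linearly independent.

Under (G1), the minimal dependent subfamilies of $(c_j(z))_j$ are exactly the bottlenecks. For a bottleneck $J$, the vectors $(c_j(z))_{j\in J}$ therefore span $A_J$, which has dimension $|J|-1$. Their linear relation has no zero coefficient. It follows that
$$L_z=\Big\{\xi\in\mathbb R^J\subseteq\mathbb R^d:\ \sum_j\xi_jc_j(z)\in\mathbb R\bar{\mathbf 1}\Big\}$$
has dimension $\nu$ and contains a vector whose $J$-coordinates are all nonzero.

Let $\mathcal E$ be the direct sum of one copy of $\mathbb R^{d+1}$ for each pair $(\alpha,\lambda)$, where $\alpha$ is global and $\lambda$ is an axis-parallel line of the grid. Then
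$$\dim\mathcal E=Fd(d+1)m^{d-1}<|Z|.\tag{2}$$
Let $\Gamma_{\alpha,z}:L_z\to\mathcal E$ put $(\xi,\ \xi\cdot\nabla\log W_\alpha(z))$ in each copy $(\alpha,\lambda)$ with $z\in\lambda$, and zero elsewhere. For $B\subseteq Z$, put $\mathcal E_B=\sum_{z\in B}\sum_\alpha\Gamma_{\alpha,z}(L_z)$.

**(G2)** For every bottleneck and every $B\subseteq Z$, $\dim\mathcal E_B$ is maximal among jets satisfying (G1).

Choose a basis of $L_z$, written $\xi$ if $\nu=1$ and $\xi,\xi'$ if $\nu=2$. Define
$$\tau_{\alpha,z}=\begin{cases}Q_\alpha(z)\,\xi,&\nu=1,\\ Q_\alpha(z)\,(\xi\,\partial_{\xi'}-\xi'\,\partial_\xi)\log(p_\alpha/p_0)(z),&\nu=2,\end{cases}\qquad \tau_z=\sum_\alpha\Gamma_{\alpha,z}\tau_{\alpha,z}.$$
A change of basis only rescales $\tau_z$.

**(G3)** For every bottleneck and every $B\subseteq Z$, if $\dim\mathcal E_{B'}\ge|B'|$ for all $B'\subseteq B$, then $(\tau_z)_{z\in B}$ is linearly independent.

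*There is a nonzero polynomial $\Delta$ in the jet whose nonvanishing implies (G0)–(G3).* We check each condition.

- For (G0) this is immediate.
- For (G1), the vectors $c_j(z)$ range over $A_j$ independently for different $j$. By Rado's theorem, a suitable minor is not identically zero.
- For (G2), start from a maximizing jet. Cramer's rule gives bases of the $L_z$ that are rational in the jet. The maximal rank is then witnessed by a nonzero rational minor.
- For (G3), fix non-global entries satisfying (G1) and (G2). They determine $L_z$ and $\Gamma_{\alpha,z}$. Global entries at different grid points are separate variables. As they vary, $(\tau_z)_z$ covers an open subset of $\prod_z\mathcal E_{\{z\}}$, so Rado's theorem again gives a nonzero rational minor.

Let $\Delta$ be the product of the numerators and denominators of these finitely many functions, including the minors used in Cramer's rule.

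**Assumption 2** (Formal). $\Delta\ne0$ on every rational grid. The same holds for the restriction of the diagram, design and model to each ancestral set of size at least two.

## B Proofs

### B.1 Realizing changes of the factors

This subsection is a continuous, multi-environment version of the perturbation idea that Evans [8] used for discrete latent-variable models. Factors of ancestral restrictions are allowed in Lemma 2. Write $\beta\preceq\alpha$ if $C_\beta\subseteq C_\alpha$ and the labels agree on $C_\beta$.

A *term* for $\beta$ is a product $e=\prod_{j\in S_\beta}e_j(v_j)$ of smooth compactly supported functions, such that $\int e_c=0$ whenever $c\in C_\beta$ has no child in $C_\beta$.

We split a term among the vertices of $C_\beta$ as follows. Choose a smooth compactly supported $\chi$ with $\int\chi=0$ and $\chi=1$ on the supports of all $e_j$. Assign each $j\in S_\beta$ to one of its children in $C_\beta$, or to itself if it has none. For $c\in C_\beta$, let $g_c$ be the product, over $j$ equal to $c$ or a parent of $c$, of $e_j(v_j)$ if $j$ is assigned to $c$ and $\chi(v_j)$ otherwise. A vertex with a perfect label has no parents here. Then
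$$\prod_cg_c=e,\qquad\int g_c\,dv_c=0.$$
Let $\omega_c(u_c)>0$ be the smaller of $1$ and the minimum of $\kappa_c$ when all its $v$-arguments lie in $\operatorname{supp}\chi$.

**Lemma 2.** *Fix a regular model. Let $e_n$ be countably many terms, for factors $\beta_n$ with components $C_n$, and let $|t_n|\le1$. Suppose that*
$$\sum_n|t_n|^{1/d}\sum_c\|g_{n,c}\|_{C^r}$$
*is finite for all $r$ and below $1$ for $r=0$. Then there is a regular model, whose mechanisms differ from the original ones in $C^r$ by at most this sum, with factors*
$$\tilde Q_\alpha=\sum_{\mathcal T}\mathbb E\Big[\prod_{c\in C_\alpha\setminus\bigcup_{n\in\mathcal T}C_n}\kappa_c\ \prod_{n\in\mathcal T}\prod_{c\in C_n}\omega_{n,c}\Big]\prod_{n\in\mathcal T}t_ne_n.\tag{3}$$
*Here $\mathcal T$ ranges over sets of indices with $\beta_n\preceq\alpha$ and pairwise disjoint $C_n$, including the empty set.*

*Proof.* Absorb the sign of $t_n$ into one $g_{n,c}$. For each $n$, choose a bidirected spanning tree of $C_n$ and put a new independent fair sign on each of its edges. The signs on an edge form a new confounder of its two endpoints. Let $s_{n,c}$ be the product of the signs of tree $n$ at $c$. Define
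$$\tilde\kappa_c^\ell=\kappa_c^\ell+\sum_{n:\ \beta_n\text{ gives }c\text{ the label }\ell}|t_n|^{1/|C_n|}\,s_{n,c}\,\omega_{n,c}\,g_{n,c}.$$
This integrates to one and has the required smoothness. It is positive because $\omega_{n,c}\le\kappa_c^\ell$ on the support of $g_{n,c}$. Perfect labels acquire neither parents nor confounders.

Expand $\prod_{c\in C_\alpha}\tilde\kappa_c$ and average over the signs. Suppose the vertices that select summand $n$ form a nonempty proper subset of $C_n$. Then some sign of tree $n$ appears exactly once, and the average is zero. If they form all of $C_n$, every sign of tree $n$ appears twice. The surviving products give (3). □

**Lemma 3.** *Fix a regular model and a compact cube. For each global $\alpha$, let $\delta_\alpha$ be smooth, supported in the cube, and of integral zero along every axis-parallel line. If the $\delta_\alpha$ are small enough in $C^{d(d+1)}$, there is a regular model with global factors $Q_\alpha+\delta_\alpha$ and all other factors of the design unchanged.*

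*Proof.* Let the cube lie in $I^d$, let $I'$ be a compact interval containing $I$ in its interior, and use one $\chi$ that equals $1$ on $I'$. For global $\beta\preceq\alpha$, put
$$\mu_{\beta\alpha}=\mathbb E\Big[\prod_{c\in C_\beta}\omega_c\prod_{c\in C_\alpha\setminus C_\beta}\kappa_c\Big].$$
This function is smooth, and $\mu_{\alpha\alpha}$ is a positive constant. By induction on $|C_\alpha|$, solve
$$\sum_{\beta\preceq\alpha,\ \beta\text{ global}}\mu_{\beta\alpha}\,\eta_\beta=\delta_\alpha.\tag{4}$$
The solutions are supported in $I^d$, and their norms are bounded by a constant times those of the $\delta$'s.

We claim that $\int\eta_\alpha\,dv_c=0$ whenever $c\in C_\alpha$ has no child in $C_\alpha$. Let $\beta\prec\alpha$ be global. Every vertex outside $C_\beta$ has a child in $C_\beta$, so $c\in C_\beta$, and $c$ has no child there. Also, $\mu_{\beta\alpha}$ does not depend on $v_c$. The claim follows from (4) by induction.

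Next we write $\eta_\beta$ as a sum of terms. Expand it in products of sines and cosines on $(I')^d$. Multiply each one-dimensional function by a fixed smooth cutoff $\zeta\ge0$ that is supported in $I'$ and equals $1$ on $I$. In each coordinate covered by the claim, apply $e\mapsto e-\zeta\int e\big/\int\zeta$. Neither operation changes $\eta_\beta$. We obtain $\eta_\beta=\sum_{n\in\mathbb Z^d}t_ne_n$, where each $e_n$ is a term and, for all $r$ and $r'$,
$$\|g_{n,c}\|_{C^r}=O\big((1+|n|)^r\big),\qquad|t_n|=O\big(\|\eta_\beta\|_{C^{r'}}(1+|n|)^{-r'}\big).$$
Taking $r'=d(d+1+r)$ verifies the hypotheses of Lemma 2.

Any two global components share a sink, so only sets with $|\mathcal T|\le1$ occur in (3). If $\beta$ is global and $\beta\preceq\alpha$, then $\alpha$ is global. Hence (3) and (4) give the result. □

### B.2 Genericity - Proof of Lemma 1

For each ancestral restriction, rational grid and factor $\beta$, choose finitely many terms whose jets form a basis of the jet entries of $Q_\beta$. This is possible because a function of integral zero can have any prescribed values and derivatives at finitely many points. There are countably many terms in total. Draw their coefficients independently and uniformly from intervals $[-\varepsilon_n,\varepsilon_n]$, small enough for Lemma 2 to apply and for the perturbation to have $C^r$-norm below $\varepsilon$.

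Fix a restriction and a grid, and condition on the coefficients chosen for all the others. By (3), the jet is a polynomial in the remaining coefficients. A term for $\alpha$ enters $\tilde Q_\alpha$ only on its own, multiplied by a positive constant. All other contributions come from strictly smaller components.

The polynomial map is therefore block triangular with constant invertible diagonal blocks, and so it is onto. Its composition with $\Delta$ is a nonzero polynomial, which vanishes with probability zero. A countable union completes the proof. □

### B.3 Variables in a bottleneck - Proof of Proposition 1

Fix a bottleneck $J$, a variable $i\in J$ and a grid $Z$ with $\Delta\neq0$. We construct $\psi=\phi^{-1}$. Sums over $\alpha$ run over global factors.

**Step 1: Choosing the balls.** By (2), there is a minimal $B\subseteq Z$ with $\dim\mathcal E_B<|B|$. Pick $z_0\in B$, and put $B'=B\setminus\{z_0\}$ and $n=|B'|$. By minimality and (G3), $(\tau_z)_{z\in B'}$ is a basis of $\mathcal E_B$.

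Let $\mathbb D$ be a small closed ball about $0$, with radius less than half of every gap in the $Z_j$. For $y\in\mathbb D$, the shifted grid $Z+y$ still has $\Delta\ne0$. We write $L_z(y)$, $\Gamma_{\alpha,z}(y)$, $\mathcal E_B(y)$ and $\tau_z(y)$ for its objects. By (G2) and (G3), the $\tau_z(y)$ with $z\in B'$ remain a basis of $\mathcal E_B(y)$. We use this basis to identify $\mathcal E_B(y)$ with $\mathbb R^n$.

Let $\mathcal C$ be the space of smooth functions supported in $\mathbb D$. We identify functions on $z+\mathbb D$ with functions on $\mathbb D$.

**Step 2: Leaves.** Choose a linear map $\Lambda:\mathbb R^K\to\mathbb R^{|J|-\nu}$ that kills $\mathbf 1$ and all global $a_\alpha$, and induces an isomorphism on $A_J/\mathbb R\bar{\mathbf 1}$. By (G1),
$$\rho(v)=\big(v_{\mathbf V\setminus J},\ \Lambda\log p(v)\big)$$
is a submersion near each $z\in B$. Complete it to coordinates $(x,\rho)$, with $x\in\mathbb R^\nu$, ranging over an open box. Shrink $\mathbb D$ so that $z+\mathbb D$ lies in this chart.

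Call the sets of constant $\rho$ *leaves*. Their tangent spaces are the $L_z(y)$. We use the coordinate fields $\partial_{x_l}$ as the bases that define $\tau_z(y)$, which is then smooth in $y$. On a leaf, $\log p$ is constant modulo $\mathbf 1$ and the global $a_\alpha$.

On $z+\mathbb D$, for $z\in B$, we take
$$\psi(x,\rho)=(x+h_z,\rho),\qquad h_z\in\mathcal C^\nu,$$
and elsewhere $\psi$ is the identity. If the $h_z$ are small in $C^1$, this is a diffeomorphism. Its inverse carries $p^k$ to $\hat p^k=(p^k\circ\psi)\det D\psi$.

Since $\psi$ preserves leaves, $\log\hat p-\log p$ lies in the span of $\mathbf 1$ and the global $a_\alpha$. If $\nu=2$, we also require
$$\hat p_0=p_0.\tag{5}$$
In either case, $\log\hat p-\log p$ then lies in the span of the global $a_\alpha$ alone. So $\hat p$ is obtained from (1) by replacing each global $Q_\alpha$ with $Q_\alpha+\delta_\alpha$, where
$$\delta_\alpha=(\hat p_\alpha-p_\alpha)/W_\alpha.$$

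**Step 3: A condition that makes the line integrals vanish.** Suppose that $\hat p_\alpha-p_\alpha=\operatorname{div}(W_\alpha Y_{\alpha,z})$ on $z+\mathbb D$, for vector fields $Y_{\alpha,z}$ supported there and tangent to the leaves. Then
$$\delta_\alpha=\operatorname{div}Y_{\alpha,z}+Y_{\alpha,z}\cdot\nabla\log W_\alpha.$$
We require
$$\sum_{z\in B}\sum_\alpha\Gamma_{\alpha,z}(y)\,Y_{\alpha,z}(z+y)=0\qquad\text{for all }y\in\mathbb D.\tag{6}$$
The left side lies in $\mathcal E_B(y)$, so this is a system of $n$ scalar equations.

The $(\alpha,\lambda)$ component of (6) says that both $Y_{\alpha,z}$ and $Y_{\alpha,z}\cdot\nabla\log W_\alpha$ sum to zero over $z\in\lambda\cap B$. Taking the divergence of the first sum gives $\sum_{z\in\lambda}\delta_\alpha(z+y)=0$. An axis-parallel line meets only balls centered on one grid line. Hence $\delta_\alpha$ integrates to zero along it.

For the next step, put $\Omega=|\det\partial(x,\rho)/\partial v|$. Let $q_\alpha=p_\alpha/\Omega$ and $\hat q_\alpha=\hat p_\alpha/\Omega$ be the densities in the chart, and likewise for the index $0$. For a field $Y$ tangent to the leaves, $\Omega\operatorname{div}_xY=\operatorname{div}(\Omega Y)$.

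**Step 4a: Solving (6) when $\nu=1$.** We have $\hat q_\alpha-q_\alpha=\partial_x\int_x^{x+h_z}q_\alpha(x',\rho)\,dx'$, so we may take
$$Y_{\alpha,z}=\frac{\Omega}{W_\alpha}\Big(\int_x^{x+h_z}q_\alpha(x',\rho)\,dx'\Big)\partial_x.$$
At each $y$, (6) is now an equation in the numbers $h_z(y)$. It holds when they are all zero. There, its derivative in $h_z$ is $\sum_\alpha\Gamma_{\alpha,z}(Q_\alpha\partial_x)=\tau_z(y)$.

The implicit function theorem expresses $(h_z)_{z\in B'}$ as a smooth function of $y$ and $h_{z_0}$ that vanishes when $h_{z_0}=0$. Choose a small $h_{z_0}\in\mathcal C$ with $h_{z_0}(0)\ne0$. The $v_i$-component of $\partial_x$ at $z_0$ is nonzero, so $\psi$ changes the $i$-th coordinate of $z_0$.

**Step 4b: Solving (5) and (6) when $\nu=2$.** These equations involve derivatives of $h_z$. We invert their linearization by a differential operator, following the method of Nash and Gromov [9, §2.3].

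All forms below live on the leaves, with $\rho$ as a parameter, and $\mathrm d$ is the leafwise exterior derivative. For global $\alpha$ and for $\alpha=0$, choose a smooth one-form $\sigma_\alpha$ with $\mathrm d\sigma_\alpha=q_\alpha\,\mathrm dx_1\wedge\mathrm dx_2$. Introduce further unknowns $f_{\alpha,z}\in\mathcal C$, and put
$$\theta_{\alpha,z}=\psi^*\sigma_\alpha-\sigma_\alpha-\mathrm df_{\alpha,z}.$$
Then $\mathrm d\theta_{\alpha,z}=(\hat q_\alpha-q_\alpha)\,\mathrm dx_1\wedge\mathrm dx_2$. In particular, $\theta_{0,z}=0$ implies (5) on $z+\mathbb D$. For global $\alpha$, write $\theta_{\alpha,z}=\theta^1\mathrm dx_1+\theta^2\mathrm dx_2$ and take
$$Y_{\alpha,z}=\frac{\Omega}{W_\alpha}\big(\theta^2\partial_{x_1}-\theta^1\partial_{x_2}\big).$$
Let $\gamma_{\alpha,z}$ be the fixed pointwise linear map $\theta_{\alpha,z}\mapsto\Gamma_{\alpha,z}Y_{\alpha,z}\in\mathbb R^n$. Define
$$P\big((h_z,f_{\alpha,z})_{z\in B'}\big)=\Big((\theta_{0,z})_{z\in B'},\ \sum_{z\in B'}\sum_\alpha\gamma_{\alpha,z}\theta_{\alpha,z}\Big).$$
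This is a nonlinear differential operator between finite powers of $\mathcal C$. It is defined near $0$, and $P(0)=0$.

*The derivative of $P$.* We drop the index $z$. For a variation $(\dot h,\dot f_\alpha)$, define $\xi$ by $(D_x\psi)\xi=\dot h$. Put
$$w_\alpha=\dot f_\alpha-\iota_\xi\psi^*\sigma_\alpha,\qquad R_\alpha=(p_\alpha/p_0)\circ\psi.$$
Cartan's formula gives
$$\dot\theta_\alpha=R_\alpha\,\iota_\xi\psi^*\mathrm d\sigma_0-\mathrm dw_\alpha.$$

*A right inverse.* Let $((\eta_z)_z,\zeta)$ be a target. Given $w_z\in\mathcal C$, determine $\xi$ from $\iota_\xi\psi^*\mathrm d\sigma_0=\eta_z+\mathrm dw_z$. This is possible because $\psi^*\mathrm d\sigma_0$ is an area form. Set $w_\alpha=R_\alpha w_z$, including for $\alpha=0$, where $R_0=1$. Then
$$\dot\theta_{0,z}=\eta_z,\qquad\dot\theta_{\alpha,z}=R_\alpha\eta_z-w_z\,\mathrm dR_\alpha.$$
It remains to solve
$$\sum_{z\in B'}w_z\sum_\alpha\gamma_{\alpha,z}(\mathrm dR_\alpha)=\sum_{z\in B'}\sum_\alpha\gamma_{\alpha,z}(R_\alpha\eta_z)-\zeta.\tag{7}$$
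This is a pointwise $n\times n$ linear system for the $w_z$. At $h=0$, its column $z$ is $(\Omega/p_0)(z+y)\,\tau_z(y)$. It is therefore invertible throughout $\mathbb D$ whenever $h$ is small in $C^1$.

Solving (7) and substituting back gives $(\dot h,\dot f)$ as a differential operator in $(h,\eta,\zeta)$ with smooth coefficients. It is linear in $(\eta,\zeta)$, so its values are supported in $\mathbb D$. This is a smooth tame family of right inverses. By the Nash–Moser theorem, the image under $P$ of every neighborhood of $0$ contains a neighborhood of $0$.

*The ball at $z_0$.* Take the leafwise Hamiltonian field, with respect to $\mathrm d\sigma_0$, of a function in $\mathcal C$. Its value at $z_0$ can be any vector of $L_{z_0}$, and we choose one with nonzero $v_i$-component. On $z_0+\mathbb D$, let $\psi$ be its flow for time $\varepsilon$, and let $f_{\alpha,z_0}=0$. This flow preserves $p_0$. For small $\varepsilon>0$, it changes the $i$-th coordinate of $z_0$.

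As $\varepsilon\to0$, the forms $\theta_{\alpha,z_0}$ tend to $0$ in $C^\infty$. So the equation
$$P=\Big(0,\ -\sum_\alpha\gamma_{\alpha,z_0}\theta_{\alpha,z_0}\Big)$$
has a solution in any prescribed neighborhood of $0$, once $\varepsilon$ is small enough. This solution satisfies (5) and (6).

**Step 5: Conclusion.** In both cases the $\delta_\alpha$ can be made arbitrarily small in $C^\infty$, and their line integrals vanish. Lemma 3 gives a regular model with densities $\hat p^k$. With the mixing $f_{\mathbf X}\circ\psi$, it is a competitor.

The function $\phi_i(v)-v_i$ is nonzero and compactly supported, so it depends on every coordinate. Hence $\phi_i$ depends on every $v_j$ with $j\ne i$. It also depends on $v_i$, because it equals $v_i$ outside the balls. □

### B.4 The converse and the algorithm - Proofs of Proposition 2 and Theorem 1

*Proposition 2.* Put $I=\mathbf V\setminus N$, and let $\Lambda:\mathbb R^K\to H/A_N$ be the quotient map. It kills $a_\alpha$ whenever $S_\alpha$ meets $N$. Since $N\ne\emptyset$, it also kills $\mathbf 1$. For any competitor, $R=\Lambda\log p$ and $\hat R=\Lambda\log\hat p$ thus depend only on the coordinates in $I$. The Jacobian term in the change of variables cancels, so
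$$R(v_I)=\hat R(\phi_I(v)).\tag{8}$$

Let $v$ be rational. By (G1), the $c_j(v)$ with $j\in N$ span $A_N$. No linear relation among $c_1(v),\dots,c_d(v)$ involves an index in $I$, since that index would then lie in a bottleneck. So the $c_i(v)$ with $i\in I$ are independent modulo $A_N$, and $DR(v_I)$ has rank $|I|$.

By (8), $D\hat R(\phi_I(v))$ is injective. Differentiating (8) in $v_j$, for $j\in N$, gives $\partial_j\phi_I(v)=0$. Continuity extends this to all $v$. □

*Theorem 1.* There are at most $Kd$ factors, so the algorithm runs in polynomial time. By Rado's theorem, $\operatorname{rk}(I)$ is the size of a largest subset of $I$ that contains no deficient set. By (G1), this is the rank of $(c_j(z))_{j\in I}$. Deleting $i$ preserves the rank exactly when $i$ lies in a minimal dependent subfamily, that is, when $i\in N$. The remaining claim follows from Props. 1 and 2. □

### B.5 Single-node interventions - Proof of Theorem 2

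We first recall a known argument [10], [1, Lemma 6].

**Lemma 4.** *If two environments differ only in which perfect label they give to $j$, then $V_j$ is fully disentangled in a generic model.*

*Proof.* The log-ratio of the two densities gives an identity $R(v_j)=\hat R(\phi_j(v))$. By (G0), $R'\ne0$ on a dense set. There $\hat R'(\phi_j(v))\ne0$, so $\partial_l\phi_j=0$ for $l\ne j$. Continuity finishes the proof. □

Lemma 4 handles the variables that are not light. By robust confounding, the factors are as follows.

- An observational or soft environment has one factor, which is global.
- A perfect intervention on a non-sink $t$ has a singleton factor at $t$ and a factor with component $\mathbf V\setminus t$. The latter is global, because $t$ has a child.
- A perfect intervention on a sink $t$ has a singleton factor at $t$ and a factor with scope $\mathbf V\setminus t$.

In the last two cases, the incidence vector of the second factor is the indicator $\mathbf 1_t$ of all perfect interventions on $t$. Let $A$ be the span of $\bar{\mathbf 1}_t$ over the $r$ perfectly intervened sinks. These indicators have disjoint supports in $E_0$, so $\dim A=r$.

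Let $j$ be light. Its singleton perfect factor, if it has one, has incidence vector $\mathbf 1_j$. This vector is zero in $H$ if $j$ is not a sink, and is a generator of $A$ if $j$ is a sink. All other generators of $A$ come from factors whose scope contains $j$. Hence $A_j=A$.

Any $r+1$ light variables therefore form a bottleneck, and Prop. 1 gives (a).

Full disentanglement thus allows at most $r\le s$ light variables, so $K\ge2(d-s)$. For $s=1$, the design of Theorem 3(a) with $b=1$ attains this bound. □

### B.6 The upper bound - Proof of Theorem 3(a)

Number the variables in topological order. Split $\{2,\dots,d\}$ into $\lceil(d-1)/b\rceil$ blocks of size at most $b$. For each block, take a baseline environment that intervenes perfectly on the whole block. For each $j$ in the block, take one more environment that differs from the baseline only in the perfect label of $j$. The total is $d-1+\lceil(d-1)/b\rceil$.

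By Lemma 4, $\phi_j$ depends only on $v_j$ for $j\ge2$. Since $\phi$ is a diffeomorphism, each such $\phi_j$ is a diffeomorphism of $\mathbb R$. The same holds for $\phi_1$ as a function of $v_1$, and $\partial_1\phi_1$ has constant sign.

We remove the other arguments of $\phi_1$ one at a time, adapting the measure-preservation argument of [11] and [1, Prop. 5]. Suppose $\phi_1$ depends only on $v_1,\dots,v_j$, with $j\ge2$. Take an environment that intervenes perfectly on $j$. In both models, variable $j$ is then independent of its predecessors. Let $\mu$ and $\hat\mu$ be the two laws of those predecessors. The diffeomorphism
$$\Phi_t(v_{<j})=\big(\phi_1(v_{<j},t),\ \phi_2(v_2),\dots,\phi_{j-1}(v_{j-1})\big)$$
carries $\mu$ to $\hat\mu$ for almost every $t$, and hence for every $t$ by continuity.

Thus $\Phi_{t'}^{-1}\circ\Phi_t$ preserves $\mu$, fixes all coordinates but the first, and is increasing in the first. Suppose it sends $(a,w)$ to $(a',w)$ with $a'>a$. Then, for some neighborhood $O$ of $w$ and some $a''>a$, the image of $(-\infty,a]\times O$ contains $(-\infty,a'']\times O$. This set has larger mass, because $\mu$ has a positive density, which is a contradiction. Applying the same argument to the inverse excludes $a'<a$.

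So $\Phi_t=\Phi_{t'}$, and $\phi_1$ does not depend on $v_j$. Induction from $j=d$ down to $j=2$ completes the proof. □

### B.7 The lower bound - Proof of Theorem 3(b)

We apply Prop. 1 to every initial segment $[n]$ and average the resulting inequalities.

**Lemma 5.** *Take a regular model on the complete diagram. If its restriction to $[n]$ has a regular competitor with smooth map $\phi$, then the full model has a competitor with map $\phi\times\mathrm{id}$.*

*Proof.* The *reduced label* of a variable is its label if that is not perfect, and $\star$ otherwise. In a regular model, the conditional densities $p^k(v_i\mid v_{<i})$ have two properties.

- If $i\in T_k$, the conditional is the density attached to the label of $i$.
- If $i\notin T_k$, it is the ratio of $\mathbb E\prod_{j\in[i]\setminus T_k}\kappa_j$ to $\mathbb E\prod_{j\in[i-1]\setminus T_k}\kappa_j$. So it depends on $k$ only through the reduced labels of $1,\dots,i$.

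The conditionals of the transformed densities $\hat p^k$ depend on $k$ in the same way. For $i\le n$, this holds because the restricted competitor is regular. For $i>n$, they are the original conditionals composed with $\phi^{-1}$. Consequently $\hat p$ satisfies (1) with smooth positive factors.

We realize these conditionals by letting each variable infer the reduced labels of its predecessors. Take independent uniform variables $U_{j,\ell}$, one for each non-perfect label $\ell$ of each $j$, and share them among all variables. For label sequences that do not occur in the design, fix arbitrary smooth positive conditionals.

Under a non-perfect label $\ell$, variable $i$ decodes $j=1,\dots,i-1$ in order. It assigns to $j$ the first $\ell'$ such that the conditional distribution function for the decoded prefix and $\ell'$, evaluated at $V_j$ given $V_{<j}$, equals $U_{j,\ell'}$. If there is no such label, it assigns $\star$. It then outputs the $U_{i,\ell}$-quantile of its own conditional for the decoded labels and $\ell$. Perfect labels use independent draws.

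In environment $k$, consider the variables generated with the correct reduced labels. They have density $\hat p^k$ and are independent of every unused $U_{j,\ell'}$. False matches therefore have probability zero, while true matches always occur. By induction, the structural equations produce these variables almost surely. □

Now suppose a generic model is fully disentangled. By Prop. 1 and Lemma 5, no restriction to $[n]$ with $2\le n\le d$ has a deficient set.

For a set $T\subseteq[d]$ and an integer $n\le d$, let $t$ be the number of elements of $T$ that are at most $n$. Define
$$y_n(T)=\begin{cases}1,&n\in T,\\ t/(t+1),&n\notin T.\end{cases}$$

**One inequality for each segment.** We claim that
$$n\le\sum_{k=1}^Ky_n(T_k)\qquad(2\le n\le d).\tag{9}$$
In the restriction to $[n]$, an environment lies in $E_0$ exactly when $n\in T_k$. Moreover,
$$H=\mathbb R^{E_0}\oplus\bigoplus_\alpha\big(\mathbb R^{E_\alpha}/\mathbb R\mathbf 1\big).$$
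All environments in $E_\alpha$ have the same set $T_k\cap[n]$, of size $t_\alpha$ say. Their non-global factors are singletons on that set. So $A_j$ has a nonzero component in block $\alpha$ for at most $t_\alpha$ values of $j$.

Rado's theorem gives $n$ independent vectors, one from each $A_j$. Bounding their rank block by block gives
$$n\le|E_0|+\sum_\alpha\min(t_\alpha,|E_\alpha|-1)\le|E_0|+\sum_\alpha|E_\alpha|\frac{t_\alpha}{t_\alpha+1},$$
which is (9).

**Averaging.** Put $x=1-\frac1{2b}$, so that $x^b\ge\frac12$. We claim that every $T$ with $|T|\le b$ satisfies
$$(1-x)\sum_{n=-\infty}^dx^{d-n}\,y_n(T)\le\frac b{b+1}.\tag{10}$$
If $n\in T$, then $y_n(T)$ exceeds $b/(b+1)$ by $1/(b+1)$. If $n\notin T$ and $i$ elements of $T$ are larger than $n$, then $t\le b-i$, and
$$\frac b{b+1}-y_n(T)=\frac{b-t}{(b+1)(t+1)}\ge\frac i{b(b+1)}.$$
Therefore
$$(b+1)\sum_{n\le d}x^{d-n}\Big(y_n(T)-\frac b{b+1}\Big)\le\sum_{j\in T}\Big(x^{d-j}-\frac1b\sum_{n<j,\ n\notin T}x^{d-n}\Big).$$
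At most $b-1$ elements of $T$ lie below $j$. So the inner sum is at least $x^{d-j+b}/(1-x)\ge b\,x^{d-j}$. Each summand on the right is thus nonpositive, which proves (10).

Finally, since $x\ge\frac12$,
$$\sum_{n\le1}n\,x^{d-n}=x^{d-1}\frac{1-2x}{(1-x)^2}\le0.$$
Combining this with (9), (10) and $y_n\ge0$ gives
$$\frac{bK}{b+1}\ \ge\ (1-x)\sum_{n=2}^dn\,x^{d-n}\ \ge\ (1-x)\sum_{n\le d}n\,x^{d-n}\ =\ d-\frac x{1-x}\ =\ d-2b+1.\qquad\square$$

## C Related Work Discussion

**Known diagrams.** The closest works are [1] and causal component analysis [3]. The latter assumes Markovianity. It shows that one perfect intervention per node suffices, that omitting a non-root node fails, and that repeated interventions on a block identify that block. Our upper bound combines such comparisons with a separate argument for the root. The main additions here are the lower bounds, which apply to confounded diagrams and hold on open dense sets of models.

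**Earlier obstructions.** Squires et al. [12] prove worst-case necessity of one intervention per node for linear models. Jin and Syrgkanis [13] describe an ambiguity that soft interventions cannot remove. Measure-preserving maps and flows are a standard source of spurious solutions [2, 3, 14], and our construction reduces to such a flow when $F=0$. When $F>0$, our maps change the latent distributions, and the competitor has to be built as a new causal model. This is what allows the lower bound to grow from $d$ to $d+F$.

**Recent positive results.** Ng et al. [15] use sufficient-change conditions for general environments, and Acartürk et al. [16] identify blocks from the rank of score differences. Prop. 2 is a rank argument of the latter kind, and Prop. 1 supplies its converse. Logarithmically many environments suffice with a linear decoder [17] or with paired observations of the same unit [18]. Corollary 1 shows that no such saving is possible for generic models with unpaired data and unrestricted mixing.
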